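# Fuzzy order-sorted feature subsumption via feature paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fuzzy Order-Sorted Feature (OSF) logic, sorts and record-like terms denote fuzzy sets, and one term is subsumed by another to some degree. Working with the minimum t-norm and total features, Milanese and Pasi proved that this degree is a fuzzy partial order on normal terms up to equivalence, and that it is positive exactly when crisp subsumption holds. They also characterized it through graphs, clauses and syntax, and showed that unification computes greatest lower bounds and their degrees. We give a short, self-contained proof of these results under the same assumptions. It rests on one formula: the degree is zero if the subsuming term equates two feature paths that the subsumed term does not, and otherwise it is the least subsumption degree between the sorts that the two terms assign to the same path.

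## 1. Introduction

Order-Sorted Feature (OSF) logic was introduced by Aït-Kaci [1, 2] as a calculus of record types with inheritance. It underlies the languages LOGIN and LIFE [3, 4] and is closely related to the typed feature structures of computational linguistics [5]. Its terms combine *sorts*, which name classes, *features*, which name functions, and *tags*, which express sharing. For instance,

$$X:\mathit{slasher}\,(\mathit{dir}\to Y:\mathit{director},\ \mathit{wri}\to Y)$$

describes the slasher films whose director is also their writer.

Milanese and Pasi [6] gave this language a fuzzy semantics, in which a sort $s$ is subsumed by a sort $s'$ with a degree $\delta(s,s')\in[0,1]$. Their theory is also presented in [7], and has been applied to similarity-based reasoning [8] and query answering [9]. This paper gives a simpler proof of its central result.

**Fuzzy subsumption of terms.** The degree $\delta(\psi,\psi')$ between two terms is defined by quantifying over all fuzzy interpretations. The main result of [6] is that, on normal terms up to equivalence, this degree is a fuzzy partial order whose support is crisp subsumption. The degree also coincides with an approximation degree between graphs and an implication degree between clauses, and it can be computed syntactically. We prove all of these statements (Theorem 4.6), together with the correctness of fuzzy unification (Theorem 5.1). As in [6], conjunction is the minimum and features are total functions.

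**Comparing terms path by path.** A normal term $\psi$ assigns a sort $\sigma_\psi(w)$ to every sequence $w$ of features, and it requires a set $E_\psi$ of pairs of sequences to have equal values. We show that

$$
\delta(\psi,\psi')=\min_w\,\delta\big(\sigma_\psi(w),\sigma_{\psi'}(w)\big)\quad\text{if } E_{\psi'}\subseteq E_\psi ,
$$

and that the degree is $0$ otherwise. One inequality is the axiom for sorts, applied at the end of each path. The other comes from evaluating both terms at one point of one interpretation. The order on terms then inherits its properties from set inclusion and from the order on sorts.

The proof in [6] first develops a theory of graded homomorphisms. It composes them, shows that their best degrees are attained, transports solutions along them, extracts them from solutions, and uses them to describe denotations. The order on terms is obtained by transfer from an order on graphs, and the crisp comparison and unification rely on theorems of [4]. The formula above makes these steps unnecessary. Homomorphisms appear here only because the result mentions them, and no theorem of crisp or fuzzy OSF logic is assumed.

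**Origin of the ideas.** Describing a crisp term by its sorts and coreferences along paths goes back to Aït-Kaci [1, 2]. The same description appears as the *abstract feature structures* of Moshier [10]; see also [5, 11]. Testing an inclusion in a structure built from its left-hand side is the method of Chandra and Merlin [12]. Such a test also occurs within the proofs of [4, 6], and our test structure is their canonical graph algebra, constructed directly. The syntactic form of fuzzy subsumption is from [13], and the unification rules are from [4]. Our contribution is the graded path formula and the short derivation that it allows.

**Structure of the paper.** Sections 2 and 3 set out the syntax and semantics, and express denotations through paths. Section 4 states the degree formula and the main theorem, and Section 5 treats unification. Appendix A collects the terminology of fuzzy orders. The proofs are in Appendices B–D.

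## 2. Syntax: terms, graphs and clauses

This section recalls the language of [4, 6]. Throughout, $\wedge$ denotes the minimum of real numbers.

**Definition 2.1 (Signature).** A *fuzzy OSF signature* consists of a set $\mathcal F$ of features and a finite bounded fuzzy lattice $(\mathcal S,\delta)$ of sorts (Appendix A). Its bounds are $\bot$ and $\top$, and $s\sqcap s'$ is the greatest lower bound (GLB) of $s$ and $s'$.

We fix a signature and a countably infinite set of tags. We assume $\bot\ne\top$, since otherwise there are no normal terms.

**Definition 2.2 (Term and normal term).** A *term* has the form $X:s(f_1\to t_1,\dots,f_n\to t_n)$ with $n\ge0$. Here $X$ is a tag, called the *root*, $s$ is a sort, the $f_i$ are features and the $t_i$ are terms. A bare tag $Y$ abbreviates $Y:\top$. A term is *normal* if:

- it does not contain $\bot$;
- the features $f_1,\dots,f_n$ of each subterm are distinct; and
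- each tag $Y$ is the root of at most one subterm occurrence other than $Y:\top$.

The *graph* of a normal term $\psi$ has the set $\mathit{Tags}(\psi)$ of its tags as nodes. The occurrence singled out by the last condition gives $Y$ its label $\lambda_\psi(Y)$ and its outgoing edges $Y\xrightarrow{f_i}\mathit{root}(t_i)$. If there is no such occurrence, $Y$ has label $\top$ and no outgoing edges.

This graph is finite, has no label $\bot$, and has at most one $f$-edge leaving each node for each feature $f$. Every node is reachable from the root. Conversely, any such graph is the graph of a normal term: traverse it depth first, expanding each node on the first visit and writing a bare tag on later visits.

**Definition 2.3 (Clause).** A *clause* is a finite conjunction, written with $\&$, of sort constraints $Y:s$, feature constraints $Y.f\doteq Z$ and equations $Y\doteq Z$. The clause $\phi(\psi)$ contains $Y:\lambda_\psi(Y)$ for each tag of $\psi$, and $Y.f\doteq Z$ for each edge $Y\xrightarrow{f}Z$.

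The clauses $\phi(\psi)$ are the *rooted solved clauses* of [4, 6].

**Example 2.4 (Films).** We use part of the film signature of [6]. Besides $\bot$ and $\top$ it has five sorts, with

$$\delta(\mathit{slasher},\mathit{thriller})=0.5,\qquad \delta(\mathit{slasher},\mathit{horror})=\delta(\mathit{director},\mathit{person})=1 .$$

All other degrees between distinct sorts among these five are $0$. Two normal terms are

$$
\begin{aligned}
\psi_a&=X:\mathit{slasher}\,(\mathit{dir}\to Y:\mathit{director},\ \mathit{wri}\to Y),\\
\psi_b&=U:\mathit{thriller}\,(\mathit{dir}\to V:\mathit{person},\ \mathit{title}\to W:\top).
\end{aligned}
$$

## 3. Interpretations and feature paths

We first recall the semantics of [6], and then restate it in terms of paths.

### 3.1. Interpretations and denotations

**Definition 3.1 (Interpretation).** A *fuzzy interpretation* $\mathcal I$ has a domain $\Delta$, a total function $d\mapsto d\cdot f$ on $\Delta$ for each feature $f$, and a function $s^{\mathcal I}:\Delta\to[0,1]$ for each sort $s$. For all $d,s,s'$ it satisfies:

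- **(I1)** $\top^{\mathcal I}(d)=1$ and $\bot^{\mathcal I}(d)=0$;
- **(I2)** $s^{\mathcal I}(d)\wedge\delta(s,s')\le (s')^{\mathcal I}(d)$;
- **(I3)** if $s^{\mathcal I}(d)>0$ and $(s')^{\mathcal I}(d)>0$, then $(s\sqcap s')^{\mathcal I}(d)>0$.

An interpretation is *crisp* if all its membership degrees are $0$ or $1$. In that case (I2) and (I3) together say that $\sqcap$ denotes intersection. The crisp interpretations are therefore exactly the OSF algebras of [4] for the sort order given by $\delta(s,s')>0$.

**Definition 3.2 (Denotation).** Let $t=X:s(f_1\to t_1,\dots,f_n\to t_n)$, and let $\alpha$ assign elements of $\Delta$ to tags. Put

$$
[\![t]\!]^{\mathcal I,\alpha}(d)=s^{\mathcal I}(d)\wedge\bigwedge_{i}[\![t_i]\!]^{\mathcal I,\alpha}(d\cdot f_i)\quad\text{if }\alpha(X)=d,
$$

and $[\![t]\!]^{\mathcal I,\alpha}(d)=0$ otherwise. The *denotation* of $t$ is $[\![t]\!]^{\mathcal I}(d)=\sup_\alpha[\![t]\!]^{\mathcal I,\alpha}(d)$.

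A *match* of a normal term $\psi$ at $d$ is a map $h:\mathit{Tags}(\psi)\to\Delta$ that sends the root to $d$ and satisfies $h(Y)\cdot f=h(Z)$ for every edge $Y\xrightarrow{f}Z$. There is at most one, because every tag is reachable from the root.

When Definition 3.2 is unfolded, its equality tests say exactly that $\alpha$ restricts to a match, and occurrences of $\top$ contribute $1$. Hence

$$
[\![\psi]\!]^{\mathcal I}(d)=
\begin{cases}
\displaystyle\min_{Y\in \mathit{Tags}(\psi)}\lambda_\psi(Y)^{\mathcal I}(h(Y))&\text{if $\psi$ has a match $h$ at $d$,}\\
0&\text{otherwise.}
\end{cases}
\tag{1}
$$

### 3.2. The completion of a term

Features are total, but the graph of a term may lack some edges. We supply each missing edge and let it lead to its own full tree of new nodes, all labeled $\top$.

**Definition 3.3 (Completion).** The *completion* $\mathcal M_\psi$ of a normal term $\psi$ has as elements the pairs $(Y,v)$, where $Y\in\mathit{Tags}(\psi)$ and the word $v\in\mathcal F^*$ is either empty or begins with a feature for which $Y$ has no outgoing edge. We identify $(Y,\varepsilon)$ with $Y$, and extend $\lambda_\psi$ by giving every other element the label $\top$. Features and sorts are interpreted by

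$$
(Y,v)\cdot f=
\begin{cases}
Z&\text{if $v=\varepsilon$ and $Y\xrightarrow{f}Z$,}\\
(Y,vf)&\text{otherwise,}
\end{cases}
\qquad\qquad s^{\mathcal M_\psi}(n)=\delta(\lambda_\psi(n),s).
$$

This is an interpretation. Condition (I1) follows from boundedness and antisymmetry, since no label is $\bot$. Condition (I2) is the transitivity of $\delta$, and (I3) holds by the definition of a GLB.

A *path* is a word $w\in\mathcal F^*$. In any interpretation, $d\cdot w$ is the result of applying its letters to $d$ from left to right, and we put

$$E(d)=\{(u,v)\in\mathcal F^*\times\mathcal F^* : d\cdot u=d\cdot v\}.$$

Let $r_\psi$ be the root of $\psi$, viewed in $\mathcal M_\psi$. Every element of $\mathcal M_\psi$ has the form $r_\psi\cdot w$.

**Definition 3.4 (Path data).** The *path data* of $\psi$ are the relation $E_\psi=E(r_\psi)$ and the function $\sigma_\psi(w)=\lambda_\psi(r_\psi\cdot w)$.

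**Lemma 3.5 (Denotation through paths).** *For every normal term $\psi$, interpretation $\mathcal I$ and element $d$,*

$$
[\![\psi]\!]^{\mathcal I}(d)=
\begin{cases}
\displaystyle\min_{w\in\mathcal F^*}\sigma_\psi(w)^{\mathcal I}(d\cdot w)&\text{if }E_\psi\subseteq E(d),\\
0&\text{otherwise.}
\end{cases}
$$

## 4. Fuzzy subsumption and equivalent orderings

In this section we evaluate the subsumption degree and compare it with the other orderings of [6]. Suprema are taken in $[0,1]$, so $\sup\emptyset=0$.

**Definition 4.1 (Semantic subsumption).** Call $\beta\in[0,1]$ *admissible* for a pair of terms $(t,t')$ if

$$[\![t]\!]^{\mathcal I}(d)\wedge\beta\le[\![t']\!]^{\mathcal I}(d)\quad\text{for all $\mathcal I$ and $d$.}$$

The *subsumption degree* $\delta(t,t')$ is the supremum of the admissible values. *Crisp subsumption*, written $t\preceq t'$, means that $[\![t]\!]^{\mathcal I}\le[\![t']\!]^{\mathcal I}$ for every crisp $\mathcal I$.

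**Proposition 4.2 (Degree formula).** *For normal terms $\psi$ and $\psi'$, the value $\delta(\psi,\psi')$ is admissible, and*

$$
\delta(\psi,\psi')=[\![\psi']\!]^{\mathcal M_\psi}(r_\psi)=
\begin{cases}
\displaystyle\min_{w\in\mathcal F^*}\delta\big(\sigma_\psi(w),\sigma_{\psi'}(w)\big)&\text{if }E_{\psi'}\subseteq E_\psi,\\
0&\text{otherwise.}
\end{cases}
\tag{2}
$$

The next three definitions give the other comparisons used in [6].

**Definition 4.3 (Graph approximation and equivalence).** A *$\beta$-morphism* $\gamma:\mathcal I\to\mathcal J$ is a map of domains such that, for all $d,f,s$,

$$\gamma(d\cdot f)=\gamma(d)\cdot f\qquad\text{and}\qquad s^{\mathcal I}(d)\wedge\beta\le s^{\mathcal J}(\gamma(d)).$$

The degree $\mathrm{app}(\psi',\psi)$ to which the graph of $\psi'$ *approximates* that of $\psi$ is the supremum of the $\beta$ for which there is a root-preserving $\beta$-morphism $\mathcal M_{\psi'}\to\mathcal M_\psi$. The two terms, and likewise their graphs and clauses, are *equivalent*, written $\psi\equiv\psi'$, if there are root-preserving $1$-morphisms in both directions.

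*Remark.* In [6] this definition uses the subalgebra that the graph of $\psi$ generates in an algebra of all graphs. There, a feature moves the root along an edge or, if the edge is missing, returns a one-node graph labeled $\top$ with a new tag of its own. A graph belongs to $s$ with the degree to which its root label is subsumed by $s$. With "new" understood to exclude the tags of $\psi$, that subalgebra is $\mathcal M_\psi$ up to the names of its elements.

**Definition 4.4 (Clause implication).** For $b>0$, write $\mathcal I,\alpha\models_b\phi$ if $\alpha$ satisfies the equations and feature constraints of $\phi$, and $s^{\mathcal I}(\alpha(Y))\ge b$ for every constraint $Y:s$ of $\phi$. For $b=0$ the relation always holds.

Rename tags so that $\psi$ and $\psi'$ share their root $X$ and no other tag. Then $\phi(\psi)$ *implies* $\phi(\psi')$ *at degree* $\beta$ if, whenever $\mathcal I,\alpha\models_b\phi(\psi)$, there is an $\alpha'$ with $\alpha'(X)=\alpha(X)$ and $\mathcal I,\alpha'\models_{b\wedge\beta}\phi(\psi')$. The supremum of these $\beta$ is denoted $\mathrm{imp}(\psi,\psi')$.

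**Definition 4.5 (Syntactic subsumption).** Write $\psi\trianglelefteq_\beta\psi'$ if some map $h:\mathit{Tags}(\psi')\to\mathit{Tags}(\psi)$ preserves the root and the labeled edges, and

$$\beta=\min_{Y\in\mathit{Tags}(\psi')}\delta\big(\lambda_\psi(h(Y)),\lambda_{\psi'}(Y)\big).$$

We can now state the main theorem, which gathers the theorems of [6, Section 5].

**Theorem 4.6 (Fuzzy subsumption of normal terms).** *Let $\psi$ and $\psi'$ range over normal terms.*

1. *(Agreement of the orderings.) $\delta(\psi,\psi')=\mathrm{app}(\psi',\psi)=\mathrm{imp}(\psi,\psi')$.*
2. *(Partial order.) Two normal terms are equivalent if and only if they have the same path data, and $\delta$ is a fuzzy partial order on the equivalence classes. By part 1, so are graph approximation and clause implication.*
3. *(Crisp and fuzzy.) $\psi\preceq\psi'$ if and only if $\delta(\psi,\psi')>0$.*
4. *(Syntax and semantics.) For $\beta\in(0,1]$, we have $\delta(\psi,\psi')=\beta$ if and only if $\chi\trianglelefteq_\beta\chi'$ for some normal terms $\chi\equiv\psi$ and $\chi'\equiv\psi'$.*

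**Example 4.7 (Computing a degree).** In Example 2.4, $E_{\psi_b}$ is the identity relation, and $\sigma_{\psi_b}$ differs from $\top$ only at $\varepsilon$ and $\mathit{dir}$. Thus

$$\delta(\psi_a,\psi_b)=\delta(\mathit{slasher},\mathit{thriller})\wedge\delta(\mathit{director},\mathit{person})=0.5 .$$

To witness this degree syntactically, one must first add $\mathit{title}\to Z:\top$ to $\psi_a$. In the other direction the degree is $0$, since $(\mathit{dir},\mathit{wri})$ belongs to $E_{\psi_a}$ but not to $E_{\psi_b}$.

## 5. Unification

Two normal terms may be incompatible, so we adjoin the term $X:\bot$. Its denotation is always zero, so it is subsumed by every term with degree $1$. It subsumes a normal term $\psi$ only with degree $0$, because $[\![\psi]\!]^{\mathcal M_\psi}(r_\psi)=1$.

Let $\psi_1$ and $\psi_2$ be normal terms with disjoint sets of tags and with roots $X_1$ and $X_2$. The procedure of [4, 6] starts from the clause

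$$\phi(\psi_1)\ \&\ \phi(\psi_2)\ \&\ X_1\doteq X_2$$

and applies the following rules, in any order, until it fails or no rule applies. Here $\phi[X/Y]$ is $\phi$ with $Y$ replaced by $X$.

$$
\begin{array}{llcl}
\text{(R1)}&\phi\ \&\ X:s\ \&\ X:s'&\longrightarrow&\phi\ \&\ X:s\sqcap s'\\
\text{(R2)}&\phi\ \&\ X.f\doteq Y\ \&\ X.f\doteq Z&\longrightarrow&\phi\ \&\ X.f\doteq Y\ \&\ Y\doteq Z\\
\text{(R3)}&\phi\ \&\ X\doteq Y&\longrightarrow&\phi[X/Y]\ \&\ X\doteq Y\quad\text{if $X\ne Y$ and $Y$ occurs in $\phi$}\\
\text{(R4)}&\phi\ \&\ X:\bot&\longrightarrow&\text{failure}
\end{array}
$$

After a successful run, let $[Y]$ be the class of $Y$ under the equivalence relation generated by the final equations. We regard each class as a new tag.

**Theorem 5.1 (Unification and its degree).** *For $\psi_1,\psi_2$ as above, every run terminates. If it fails, their GLB is $X:\bot$. Otherwise the final sort and feature constraints, with each $Y$ replaced by $[Y]$, form the clause of a normal term $\psi$ with root $[X_1]$. This term is the GLB of $\psi_1$ and $\psi_2$ up to equivalence, and*

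$$
\delta(\psi,\psi_i)=\min_{Y\in\mathit{Tags}(\psi_i)}\delta\big(\lambda_\psi([Y]),\lambda_{\psi_i}(Y)\big)\qquad(i=1,2).
\tag{3}
$$

*In particular, the classes of normal terms together with $X:\bot$ form a fuzzy lattice.*

The *unification degree* is the smaller of the two degrees to which the GLB is subsumed by $\psi_1$ and $\psi_2$. It is therefore $1$ after a failure, and the smaller of the values (3) otherwise. This is the output of Algorithm 1 of [6], so the theorem establishes the correctness of that algorithm. The algorithm is unchanged, and we do not revisit its running time.

**Example 5.2 (Unification).** Unifying $\psi_b$ with $X:\mathit{horror}\,(\mathit{dir}\to Y:\mathit{director},\ \mathit{wri}\to Y)$ gives the classes $\{U,X\}$, $\{V,Y\}$ and $\{W\}$, with sorts $\mathit{slasher}$, $\mathit{director}$ and $\top$. The result is equivalent to $\psi_a$, and the two values (3) are $0.5$ and $1$.

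## 6. Conclusion

Up to equivalence, a normal OSF term is determined by a relation on paths and a sort for each path. Fuzzy subsumption compares the relations by inclusion and the sorts pointwise. This one description yields the partial order, its agreement with crisp subsumption, and its graph, clause and syntactic forms. The correctness of fuzzy unification then comes down to the fact that its rules preserve crisp solutions.

## Appendix A. Fuzzy orders and notation

We use the conventions of [6]. A *fuzzy partial order* on a set $P$ is a function $\delta:P\times P\to[0,1]$ with the following properties:

- *reflexivity:* $\delta(x,x)=1$;
- *transitivity:* $\delta(x,y)\wedge\delta(y,z)\le\delta(x,z)$;
- *antisymmetry:* if $\delta(x,y)>0$ and $\delta(y,x)>0$, then $x=y$.

Its *support*, the relation $\delta(x,y)>0$, is an ordinary partial order. Lower bounds and GLBs are those of the support. The order is a *fuzzy lattice* if every two elements have a GLB. It is *bounded* if there are elements $\bot,\top$ with $\delta(\bot,x)=\delta(x,\top)=1$ for all $x$.

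| Symbol | Meaning |
|---|---|
| $\wedge$, $\sqcap$ | minimum of degrees, GLB of sorts |
| $\delta$, $\preceq$ | subsumption degree, crisp subsumption |
| $\mathcal M_\psi$, $r_\psi$ | completion of $\psi$, and its root |
| $\lambda_\psi(n)$, $\sigma_\psi(w)$ | sort at the node $n$, sort at the end of the path $w$ |
| $E(d)$, $E_\psi$ | pairs of paths that agree at $d$, or at $r_\psi$ |

## Appendix B. Proofs for Section 3: Interpretations and feature paths

**Proof of Lemma 3.5.** If $E_\psi\subseteq E(d)$, then $r_\psi\cdot w\mapsto d\cdot w$ is a well-defined map that commutes with features. Its restriction to the tags is a match at $d$.

Conversely, let $h$ be a match at $d$, and extend it to $\mathcal M_\psi$ by $h(Y,v)=h(Y)\cdot v$. In both cases of Definition 3.3 the extension commutes with features. So $h(r_\psi\cdot w)=d\cdot w$ for all $w$, and hence $E_\psi\subseteq E(d)$.

In this situation $\sigma_\psi(w)^{\mathcal I}(d\cdot w)$ equals $\lambda_\psi(Y)^{\mathcal I}(h(Y))$ if $r_\psi\cdot w$ is a tag $Y$, and equals $1$ otherwise. Every tag is reached by some path, so the minimum over paths exists and equals the minimum in (1). ∎

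## Appendix C. Proofs for Section 4: Fuzzy subsumption and equivalent orderings

We write $r,\sigma$ for $r_\psi,\sigma_\psi$, and $r',\sigma'$ for $r_{\psi'},\sigma_{\psi'}$.

**Proof of Proposition 4.2.** Let $D$ be the rightmost expression in (2). Lemma 3.5, applied in $\mathcal M_\psi$ at $r$, gives

$$[\![\psi]\!]^{\mathcal M_\psi}(r)=1\qquad\text{and}\qquad[\![\psi']\!]^{\mathcal M_\psi}(r)=D .$$

So every admissible value is at most $D$.

It remains to show that $D$ is admissible. Fix $\mathcal I$ and $d$. We may assume $D>0$ and $[\![\psi]\!]^{\mathcal I}(d)>0$, so that $E_{\psi'}\subseteq E_\psi\subseteq E(d)$. For every path $w$, Lemma 3.5 and (I2) give

$$
[\![\psi]\!]^{\mathcal I}(d)\wedge D\ \le\ \sigma(w)^{\mathcal I}(d\cdot w)\wedge\delta(\sigma(w),\sigma'(w))\ \le\ \sigma'(w)^{\mathcal I}(d\cdot w).
$$

By the same lemma, the minimum of the right-hand side over $w$ is $[\![\psi']\!]^{\mathcal I}(d)$. ∎

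**Proof of Theorem 4.6.**

*Part 1, graphs.* A root-preserving map $\mathcal M_{\psi'}\to\mathcal M_\psi$ that commutes with features can only be $r'\cdot w\mapsto r\cdot w$. This rule defines a map exactly when $E_{\psi'}\subseteq E_\psi$. The map is then a $\beta$-morphism exactly when

$$\delta(\sigma'(w),s)\wedge\beta\le\delta(\sigma(w),s)\quad\text{for all $w$ and $s$.}$$

This is equivalent to $\beta\le\delta(\sigma(w),\sigma'(w))$ for all $w$: take $s=\sigma'(w)$ in one direction, and use transitivity in the other. By (2), for $\beta>0$ a root-preserving $\beta$-morphism therefore exists if and only if $\beta\le\delta(\psi,\psi')$. Hence $\mathrm{app}(\psi',\psi)=\delta(\psi,\psi')$, and

$$\psi\equiv\psi'\iff\delta(\psi,\psi')=\delta(\psi',\psi)=1. \tag{4}$$

*Part 1, clauses.* By (1), $[\![\psi]\!]^{\mathcal I}(d)\ge b$ holds if and only if $\mathcal I,\alpha\models_b\phi(\psi)$ for some $\alpha$ sending the root to $d$. The same is true of $\psi'$. Implication at degree $\beta$ thus says that, for all $\mathcal I,d,b$,

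$$[\![\psi]\!]^{\mathcal I}(d)\ge b\ \Longrightarrow\ [\![\psi']\!]^{\mathcal I}(d)\ge b\wedge\beta .$$

The strongest instance is $b=[\![\psi]\!]^{\mathcal I}(d)$, which says that $\beta$ is admissible.

*Part 2.* Suppose that $\delta(\psi,\psi')$ and $\delta(\psi',\psi)$ are both positive. Then (2) gives $E_\psi=E_{\psi'}$, and antisymmetry on sorts gives $\sigma=\sigma'$. Equal path data in turn make both degrees $1$. By (4), it follows that equivalence, equality of path data and positivity of both degrees are the same condition.

Since (2) depends only on path data, $\delta$ is well defined, reflexive and antisymmetric on equivalence classes. For transitivity, chain the admissibility inequalities for $\delta(\psi,\psi')$ and $\delta(\psi',\psi'')$. This shows that their minimum is admissible for $(\psi,\psi'')$.

*Part 3.* Let $\delta(\psi,\psi')>0$. If $\mathcal I$ is crisp and $[\![\psi]\!]^{\mathcal I}(d)=1$, then admissibility makes $[\![\psi']\!]^{\mathcal I}(d)$ positive, hence equal to $1$. So $\psi\preceq\psi'$.

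For the converse, let $\mathcal M_\psi^+$ be $\mathcal M_\psi$ with every positive membership degree raised to $1$. This preserves (I1)–(I3), so $\mathcal M_\psi^+$ is a crisp interpretation. By (1), a normal term has value $1$ at $r$ in $\mathcal M_\psi^+$ exactly when its value at $r$ in $\mathcal M_\psi$ is positive. This is the case for $\psi$. If $\psi\preceq\psi'$, it is also the case for $\psi'$, and (2) gives $\delta(\psi,\psi')>0$.

*Part 4.* For a tag $Y$, the element $Y\cdot f$ of the completion is a tag exactly when $Y$ has an outgoing $f$-edge. A map $\mathit{Tags}(\chi')\to\mathit{Tags}(\chi)$ that preserves the root and edges is therefore the same thing as a match of $\chi'$ at $r_\chi$ whose values are all tags. Evaluating (1) at this match and using (2), we get

$$\chi\trianglelefteq_\beta\chi'\ \Longrightarrow\ \delta(\chi,\chi')=\beta. \tag{5}$$

Together with part 2, this proves the "if" direction.

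Now let $\delta(\psi,\psi')=\beta>0$. By (2) and (1), $\psi'$ has a match $h$ at $r$ in $\mathcal M_\psi$. If a tag $Y$ of $\psi$ has no outgoing $f$-edge, we may add one that leads to a new tag $Z$ labeled $\top$. This changes the completion only by renaming each $(Y,fv)$ as $(Z,v)$, so it gives an equivalent term. Any element $(Y,v)$ becomes a tag after $|v|$ such steps. As $h$ has finitely many values, we obtain a normal term $\chi\equiv\psi$ in which all of them are tags. Then $\chi\trianglelefteq_{\beta'}\psi'$ for some $\beta'$, and (5) gives $\beta'=\delta(\chi,\psi')=\beta$. ∎

## Appendix D. Proofs for Section 5: Unification

**Proof of Theorem 5.1.**

*Termination.* Rules (R1) and (R2) reduce the total number of sort and feature constraints, and (R3) does not increase it. After (R3) is applied to $X\doteq Y$, the tag $Y$ occurs only as the right side of that equation. No later step creates another occurrence, so (R3) is applied at most once for each tag $Y$.

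*The result and its degrees.* Suppose the run succeeds. The equivalence relation generated by the equations can only grow during the run. If tags are read modulo the final relation, no step changes the set of feature constraints, and every class keeps a sort constraint.

Distinct tags that occur in the final sort and feature constraints lie in distinct classes. Otherwise, every tag on a shortest chain of equations between them would occur in two conjuncts, and (R3) would apply. Since (R1), (R2) and (R4) do not apply either, each class has exactly one sort, which is not $\bot$, and at most one outgoing edge for each feature.

The maps $Y\mapsto[Y]$ on $\mathit{Tags}(\psi_1)$ and $\mathit{Tags}(\psi_2)$ preserve edges and send both roots to $[X_1]$. Hence every class is reachable from $[X_1]$, and we have the graph of a normal term $\psi$. Applying (5) to these two maps gives (3).

*Greatest lower bound.* Fix a crisp interpretation $\mathcal I$ and regard denotations as sets. As the two terms have disjoint tags, (1) shows that the values of $X_1$ in solutions of the initial clause form the set $[\![\psi_1]\!]^{\mathcal I}\cap[\![\psi_2]\!]^{\mathcal I}$. Each rule preserves the solutions: (R1) because $\sqcap$ denotes intersection, (R2) because features are functions, and (R3) by substitution of equals.

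If the run fails, there are no solutions, so the intersection is empty in every crisp interpretation. A normal term $\chi$ is nonempty in $\mathcal M_\chi^+$, so it cannot be crisply subsumed by both $\psi_1$ and $\psi_2$. By part 3 of Theorem 4.6, the only common lower bound is $X:\bot$.

If the run succeeds, the solutions of the final clause are the assignments that are constant on classes and induce a solution of $\phi(\psi)$. Thus

$$[\![\psi]\!]^{\mathcal I}=[\![\psi_1]\!]^{\mathcal I}\cap[\![\psi_2]\!]^{\mathcal I}$$

in every crisp interpretation, so $\psi$ is a GLB for $\preceq$. By part 3 of Theorem 4.6, $\preceq$ is the support of $\delta$, so $\psi$ is also the GLB for $\delta$. ∎
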